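\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{Zero patterns and uniform rates of tensor scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cB$ be a nonnegative $d$-mode tensor. For each attainable choice of slice sums, scaling $\cB$ by partial minimization converges geometrically. We ask which rate holds for all slice sums at once. The answer is decided by a number $\tau$ that depends only on the zero pattern of $\cB$, and is either infinite or a rational number in $[1,d/2]$. If $\tau=1$ the uniform rate is geometric. If $1<\tau<\infty$ the worst error after $k$ steps has exact order $k^{-\tau/(\tau-1)}$. If $\tau=\infty$ there is no uniform rate. The upper bounds hold for the cyclic, greedy and random orders of scaling, and the lower bounds hold for every order. The middle case does not occur for matrices. For the tensor supported on the permutations of $d\ge3$ letters the rate is $k^{-d/(d-2)}$, the slowest uniform rate that a $d$-mode tensor can have. The main tool is an inequality, with optimal exponent, which bounds the relative entropy of two scalings by that of their slice sums.
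\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\cB\in\R_+^{m_1\times\cdots\times m_d}$, $d\ge2$, be a tensor without zero slices. Denote by $\Omega$ its support, and by $b(\omega)$ its entry at $\omega=(\omega_1,\ldots,\omega_d)$. We regard a tensor $Q$ supported in $\Omega$ as a function on $\Omega$, and write $Q(X)=\sum_{\omega\in X}Q(\omega)$. A \emph{slice} of mode $j\in[d]=\{1,\ldots,d\}$ is a set $\{\omega\in\Omega:\omega_j=i\}$. A function on $\Omega$ is \emph{additive} if it has the form
\[
h(\omega)=x_{1,\omega_1}+\cdots+x_{d,\omega_d}.
\]
A \emph{scaling} of $\cB$ is a tensor $be^h$ with $h$ additive. It is \emph{normalized} if its entries sum to $1$.

A scaling with prescribed slice sums $\s_1,\ldots,\s_d$ exists exactly when some nonnegative tensor with support $\Omega$ has these slice sums, and then it is unique \cite{BR89,FL89}. We assume that the $\s_j$ are such attainable probability vectors, and we call the corresponding scaling $P$. It is computed by the tensor form of Sinkhorn's iteration \cite{Sin64}:

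\medskip\noindent
$\qquad$\textbf{Algorithm}
\begin{itemize}
\item[] Start from a normalized scaling $Q_0$.
\item[] for $k=0,1,2,\ldots$
\item[] $\quad$select a mode $j\in[d]$
\item[] $\quad$on each slice $a$ of mode $j$ put $Q_{k+1}=\dfrac{P(a)}{Q_k(a)}\,Q_k$
\item[] end
\end{itemize}
The error after $k$ steps is the relative entropy
\[
E_k=\sum_{\omega\in\Omega}P(\omega)\log\frac{P(\omega)}{Q_k(\omega)}.
\]
The \emph{cyclic} rule selects $1,\ldots,d$ periodically. The \emph{random} rule selects the modes uniformly and independently. The \emph{greedy} rule \cite{LHCJ22} selects a mode that decreases the error most.

Friedland \cite{Fri19} viewed this algorithm as partial minimization of the function $f(\x)=\sum_\omega b(\omega)e^{x_{1,\omega_1}+\cdots+x_{d,\omega_d}}$ on the subspace $\s_j^\top\x_j=0$, $j\in[d]$. In his notation $E_k=\log(f(\x_k)/f(\x^\star))$. He selected the block of the gradient with the largest norm, and proved geometric convergence for every zero pattern. His ratio involves the Hessian of $f$ on a sublevel set, so it depends on the slice sums and on the starting point. We ask what remains when this dependence is not allowed.

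\begin{problem}\label{prob}
Fix $\cB$. How large can $E_k$ be, over all attainable slice sums and all starting points with $E_0\le1$? Can a good choice of the order of scaling improve the rate?
\end{problem}

For $S\subseteq\Omega$ let $\Box S$ be the set of $\omega\in\Omega$ such that each of the $d$ slices through $\omega$ meets $S$. This is the support of the smallest subtensor containing $S$. Define the \emph{index} $\tau\in[1,\infty]$ of $\Omega$ as the infimum of all $t\ge1$ with the following property: for every additive $q\ge0$, each additive function that vanishes on $\{q\le t\}$ vanishes on $\Box\{q\le1\}$. Our answer to Problem \ref{prob} is
\begin{equation}\label{answer}
\sup E_k\quad
\begin{cases}
\le Ce^{-ck}&\text{if }\tau=1,\\
\asymp k^{-\tau/(\tau-1)}&\text{if }1<\tau<\infty,\\
=1&\text{if }\tau=\infty.
\end{cases}
\end{equation}
The upper bounds hold for the cyclic and greedy rules, and in expectation for the random rule. The lower bounds hold for every order. Throughout, $C$ and $c$ are positive constants that depend only on $\Omega$ and on $\beta=\max_\Omega b/\min_\Omega b$, and may change from line to line.

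We also show that a finite index is at most $d/2$. Thus for $d\ge3$ a tensor either has no uniform rate or has the uniform rate $O(k^{-d/(d-2)})$. The last exponent is attained in the computation of the maximum entropy distribution on permutations with a given doubly stochastic matrix of marginals. The middle case of \eqref{answer} is impossible for matrices and for positive tensors. It occurs only in the degenerate situation $\mathbf V_0\ne\{\mathbf 0\}$, for which \cite[\S4]{Fri19} introduced the modified algorithm.

The closest earlier results concern positive tensors, which have $\tau=1$. Geometric rates that do not depend on the slice sums were obtained by Franklin and Lorenz \cite{FL89} for positive matrices, by Carlier \cite{Car22} for the cyclic rule, and by Kostic, Salzo and Pontil \cite{KSP21} for the greedy rule. Their ratios are explicit and independent of the $m_j$, which we do not claim for ours. Eckstein and Lakhal \cite{EL25} treat general linear constraints, with constants that involve bounds on the iterates. For matrices with zeros, Wang \cite{Wan26} proved the rate $O(1/k)$ for fixed slice sums that may be attainable only in the limit, with constants depending on these sums. Coons, Langer and Ruddy \cite{CLR22} give a sufficient condition for termination after one cycle from the standard starting point. To our knowledge, neither a characterization of the patterns with a uniform rate nor the middle case of \eqref{answer} has appeared before.

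The paper is organized as follows. In Section \ref{sec:index} we study the index. It is finite exactly when the attainable slice sums are described by linear equations and positivity alone, with no inequalities of Brualdi's type \cite{Bru68}.

In Section \ref{sec:ineq} we bound the relative entropy of two normalized scalings by $C(\Delta+\Delta^{\tau/(2\tau-1)})$, where $\Delta$ is the total relative entropy of their slice sums.

In Section \ref{sec:conv} we prove the upper bounds in \eqref{answer}. For the cyclic rule they hold, after a bounded number of steps, with no condition on the starting point.

In Section \ref{sec:lower} we prove the lower bounds. The starting points used there depend on $k$. We do not determine the worst case from one fixed starting point.

In Section \ref{sec:ex} we compute the index of several patterns. We also show that the gradient rule of \cite{Fri19} cannot be added to our three rules.

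\section{The index of a zero pattern}\label{sec:index}
Let $N=|\Omega|$. Multiplying $\cB$ by a constant, we assume that $1\le b\le\beta$ on $\Omega$. The letter $a$ always denotes a slice, and slices of different modes are counted separately. For $\nu\in\R^\Omega$ let $\mu(\nu)=(\nu(a))_a$ be the vector of all slice sums. Put $\bv(\omega)=\mu(\1_{\{\omega\}})$. The additive functions are the linear functionals of $\bv(\omega)$. In particular, for additive $h$ the sum $\sum\nu h$ depends only on $\mu(\nu)$.

Denote by $\spn(S)$ and $\cone(S)$ the subspace and the convex cone generated by $\bv(\omega)$, $\omega\in S$. Let $g_S$ be the sum of the indicators of the slices that miss $S$. It is additive, it vanishes on $\Box S$, and it is at least $1$ elsewhere.

Since $\Omega$ is finite, the property that defines a finite index holds for $t=\tau$. By homogeneity,
\begin{equation}\label{tau}
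\spn(\Box\{q\le\theta\})\subseteq\spn(\{q\le\tau\theta\})
\quad\text{for additive }q\ge0\text{ and }\theta>0.
\end{equation}
The subtensor on a nonempty set $F=\Box S$ has index at most $\tau$. Indeed, extend a nonnegative additive function from $F$ to $\Omega$, add a large multiple of $g_S$, and use \eqref{tau}.

\begin{theorem}\label{finite}
The following conditions are equivalent:
\begin{enumerate}
\item $\tau<\infty$.
\item $\Box Z=Z$ whenever $Z$ is the zero set of an additive $q\ge0$.
\item Every nonnegative vector in $\spn(\Omega)$ belongs to $\cone(\Omega)$.
\item $\tau\le d/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2). Take $\theta$ so small that $\{q\le\tau\theta\}=Z$. By \eqref{tau}, $q$ vanishes on $\Box Z$.

(2)$\Rightarrow$(3). Each facet of $\cone(\Omega)$ is $\cone(Z)$ for a zero set $Z\ne\Omega$ as in (2). A point outside $Z=\Box Z$ lies in a slice $a$ that misses $Z$. The coordinate $r_a$ vanishes on the facet but not on the whole cone. So within $\spn(\Omega)$ every facet inequality has the form $r_a\ge0$.

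(3)$\Rightarrow$(4). Let $\omega,\omega^1,\ldots,\omega^d\in\Omega$, where $\omega^j$ has the same $j$-th index as $\omega$. Then $\sum_j\bv(\omega^j)-\bv(\omega)$ is nonnegative. By (3) there is $\nu\ge0$ such that
\begin{equation}\label{exchange}
\sum_{j=1}^dh(\omega^j)=h(\omega)+\sum_{\omega'\in\Omega}\nu(\omega')h(\omega')
\quad\text{for all additive }h.
\end{equation}
Now let $q\ge0$ be additive and $S=\{q\le1\}$. Suppose that an additive $h$ vanishes on $\{q\le d/2\}$ but not on $\Box S$. Choose $\omega$ to maximize $|h|$ on $\Box S$, and choose the $\omega^j$ in $S$. Applied to $g_S$, \eqref{exchange} shows that $\nu$ is supported in $\Box S$. Applied to $h$, it gives $\sum\nu h=-h(\omega)$, and hence $\nu(\{h\ne0\})\ge1$. Applied to $q$, it gives
\[
d\ge q(\omega)+\sum\nu q>\frac d2+\frac d2,
\]
a contradiction. Finally, (4)$\Rightarrow$(1) is trivial.
\end{proof}

Condition (3) says that the convex hull of the vectors $\bv(\omega)$ is an affine section of the unit cube. Integral sections of the cube are the compressed polytopes, see Sullivant \cite{Sul06}.

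\begin{lemma}\label{extremal}
Assume that $1<\tau<\infty$. Then $\tau$ is rational. There are additive $q$ and $h$, with $\min q=0$, such that $h$ vanishes on $\{q<\tau\}$ but not on $\Box\{q\le1\}$.
\end{lemma}
\begin{proof}
For each pair $S,T\subseteq\Omega$ with $\spn(\Box S)\not\subseteq\spn(T)$ consider the linear program
\[
\max\{t:\ q\text{ additive},\ q\ge0,\ q\le1\text{ on }S,\ q\ge t\text{ outside }T\}.
\]
For a feasible $(q,t)$, some additive $h$ vanishes on $\{q<t\}\subseteq T$ but not on $\Box\{q\le1\}\supseteq\Box S$. Thus $t\le\tau$ by \eqref{tau}. Conversely, every $t\in[1,\tau)$ is feasible for some pair: take $q$ that violates the defining property, $S=\{q\le1\}$ and $T=\{q\le t\}$.

So $\tau$ is the largest value of finitely many rational linear programs, and an optimal solution gives $q\ge0$ and $h$. If $\min q>0$, then $q+\varepsilon(q-1)$ is nonnegative for small $\varepsilon>0$ and violates \eqref{tau} with $\theta=1$.
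\end{proof}

In the rest of this section $\tau<\infty$. The next lemma is a version of \eqref{tau} with control of signs.

\begin{lemma}\label{signs}
There is $J\ge1$, depending only on $\Omega$, with the following property. Let $q\ge0$ be additive, $0<\theta\le\sigma\le\tau\theta$, and $F=\Box\{q\le\theta\}$. Put
\[
X=F\cap\{q\le\sigma\},\qquad Y=F\cap\{q\le\tau\theta+J(\tau\theta-\sigma)\}.
\]
Then every $\br\in\spn(F)$ equals $\mu(\nu)$ for some $\nu$ that is supported in $Y$, is nonnegative outside $X$, and satisfies $|\nu|\le C\|\br\|$.
\end{lemma}
\begin{proof}
Consider all triples of sets $X\subseteq Y\subseteq F\subseteq\Omega$ such that $\spn(X)+\cone(Y)\ne\spn(F)$. For each of them fix, by separation, an additive $h$ that is zero on $X$, nonnegative on $Y$, and not identically zero on $F$. Scale $h$ so that its nonzero values have modulus at least $1$. Let $J\ge1$ bound the moduli of these finitely many functions.

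Suppose that the triple in the statement is one of these. Let $S=\{q\le\theta\}$ and
\[
q'=q+(\tau\theta-\sigma)h+Ag_S,
\]
with $A$ so large that $q'>\tau\theta$ outside $F$. A point of $F$ with $h>0$ is outside $X$, and a point of $F$ with $h<0$ is outside $Y$. In both cases $q'>\tau\theta$. At the other points of $F$ we have $q'=q$. Hence $q'\ge0$, $S\subseteq\{q'\le\theta\}$, and $h$ vanishes on $\{q'\le\tau\theta\}$. By \eqref{tau}, $h$ vanishes on $F$, a contradiction.

Thus $\spn(F)=\spn(X)+\cone(Y)$. By Carath\'eodory's theorem we may represent $\br$ by linearly independent generators of this cone. There are finitely many such systems, which gives the bound on $\nu$.
\end{proof}

Part (2) of the next lemma splits a vector into layers according to the sizes of the entries of a scaling. A similar layering is used by Vavasis and Ye \cite{VY96}. A maximum over the empty set is taken to be zero.

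\begin{lemma}\label{layers}
Let $Q=bw$ be a scaling, so that $w\le Q\le\beta w$.
\begin{enumerate}
\item If $Q\le1$ then $Q(\omega)\ge(\beta N)^{-d}\prod_{a\ni\omega}Q(a)$ for all $\omega$.
\item Let $t_1>\cdots>t_p$ be the $p$ largest values of $w$, and $S_i=\{w\ge t_i\}$. Every $\br\in\spn(\Box S_p)$ is a sum $\br_1+\cdots+\br_p$, where
\[
\br_i\in\spn(\Box S_i),\qquad
\|\br_i\|\le C\max\{|r_a|:Q(a)\le\beta Nt_i\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\omega^j$ maximize $w$ on the slice $a$ of mode $j$ through $\omega$. Then $w(\omega^j)\ge Q(a)/(\beta N)$. Apply \eqref{exchange} to $-\log w\ge0$ to get $w(\omega)\ge\prod_jw(\omega^j)$.

(2) For every $S\subseteq\Omega$ we have
\[
\spn(\Box S)=\{\br\in\spn(\Omega):r_a=0\text{ whenever }a\cap S=\emptyset\}.
\]
The inclusion $\subseteq$ is clear. If $\br$ belongs to the right side, then $\br+A\mu(\1_S)$ is nonnegative for large $A$. By Theorem \ref{finite} it equals $\mu(\nu)$ with $\nu\ge0$, and $\nu$ must be supported in $\Box S$. This proves the other inclusion.

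Consequently the distance from $\br$ to $\spn(\Box S)$ and $\max\{|r_a|:a\cap S=\emptyset\}$ are seminorms on $\spn(\Omega)$ with the same kernel. So they are equivalent. Let $\Pi_i$ be the orthogonal projection on $\spn(\Box S_i)$, where $S_0=\emptyset$. Put $\br_i=(\Pi_i-\Pi_{i-1})\br$. Then $\|\br_i\|\le\|\br-\Pi_{i-1}\br\|$, and a slice that misses $S_{i-1}$ has $Q(a)\le\beta Nt_i$.
\end{proof}

\section{The entropy inequality}\label{sec:ineq}
Let $\psi(x,y)=x\log(x/y)-x+y$ for $x\ge0$ and $y>0$. We use the elementary bounds
\begin{gather}
(\sqrt x-\sqrt y)^2\le\psi(x,y)\le C\bigl(1+\log^+(x/y)\bigr)(\sqrt x-\sqrt y)^2,\label{psi1}\\
\psi(y+u,y)\le\lambda^{-1}|u|\,(|u|/y)^\lambda\qquad(u\ge-y,\ 0<\lambda\le1).\label{psi2}
\end{gather}
The second follows from $\psi(1+z,1)\le z^2$ for $z\ge-1$, and $\psi(1+z,1)\le z\log(1+z)\le z^{1+\lambda}/\lambda$ for $z\ge0$. Put
\begin{gather*}
D(P\|Q)=\sum_\omega\psi(P(\omega),Q(\omega)),\qquad
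D_j(P\|Q)=\sum_{a\text{ of mode }j}\psi(P(a),Q(a)),\\
\Delta(P,Q)=\sum_{j=1}^dD_j(P\|Q),\qquad
H(P,Q)=\sum_a\bigl(\sqrt{P(a)}-\sqrt{Q(a)}\bigr)^2\le\Delta(P,Q).
\end{gather*}
Let $P,Q$ be scalings, and let $R\ge0$ satisfy $\mu(R)=\mu(P)$. As $\log(P/Q)$ is additive, we have Csisz\'ar's identity \cite{Csi75}
\begin{equation}\label{pyth}
D(R\|Q)=D(R\|P)+D(P\|Q).
\end{equation}

We also need a theorem of Stewart \cite{Ste89} and Todd \cite{Tod90}. Fix a subspace of $\R^N$. Then the projections on it that are orthogonal for the inner products $\sum_iR_ix_iy_i$, where all $R_i>0$, form a bounded set of matrices.

\begin{lemma}\label{one}
Assume that $\tau=1$. Any two scalings $P,Q$, normalized or not, satisfy
\[
D(P\|Q)\le C\Delta(P,Q),\qquad
\max_\omega\Bigl|\log\frac{P(\omega)}{Q(\omega)}\Bigr|\le C\sum_a\Bigl|\log\frac{P(a)}{Q(a)}\Bigr|.
\]
\end{lemma}
\begin{proof}
Put $\br=\mu(P-Q)$ and let $R=bw$ be any scaling. Decompose $\br$ by Lemma \ref{layers}(2), using all the values of $w$. Apply \eqref{tau} to $-\log w$ plus a large constant to get $\spn(\Box S_i)=\spn(S_i)$. So $\br_i=\mu(\nu_i)$, where $\nu_i$ is supported in $S_i$ and $|\nu_i|\le C\|\br_i\|$. The sum $\nu=\sum\nu_i$ satisfies $\mu(\nu)=\br$ and
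\[
|\nu(\omega)|\le C\max\{|r_a|:R(a)\le\beta NR(\omega)\}.
\]
Therefore
\begin{equation}\label{flow}
\sum_\omega\frac{\nu(\omega)^2}{R(\omega)}\le C\sum_a\frac{r_a^2}{R(a)},\qquad
\max_\omega\frac{|\nu(\omega)|}{R(\omega)}\le C\sum_a\frac{|r_a|}{R(a)}.
\end{equation}

For $u\in[0,1]$ let $R_u$ be the scaling with the slice sums of $(1-u)Q+uP$. It is smooth in $u$ by the inverse function theorem, since $h\mapsto\mu(R_uh)$ is an isomorphism from the additive functions onto $\spn(\Omega)$. The function $h_u=\frac d{du}\log R_u$ is additive, and $\mu(R_uh_u)=\br$. Take $\nu$ as above for $R=R_u$. Then $h_u$ is the projection of $\nu/R_u$ on the additive functions, orthogonal for the weights $R_u$.

We have $\frac d{du}D(R_u\|Q)=\sum R_uh_u\log(R_u/Q)=\sum(P-Q)\log(R_u/Q)$. By \eqref{flow},
\[
\frac{d^2}{du^2}D(R_u\|Q)=\sum(P-Q)h_u=\sum R_uh_u^2
\le C\sum_a\frac{r_a^2}{R_u(a)}=C\frac{d^2}{du^2}\Delta(R_u,Q).
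\]
Both $D(R_u\|Q)$ and $\Delta(R_u,Q)$ vanish at $u=0$ with their first derivatives. Two integrations give the first inequality.

The Stewart--Todd theorem and \eqref{flow} give $|h_u|\le C\sum_a|\frac d{du}\log R_u(a)|$. Each $R_u(a)$ is monotone in $u$, so one integration gives the second inequality.
\end{proof}

For finite $\tau$ put
\[
\alpha=\frac{\tau}{2\tau-1}\in(1/2,1].
\]

\begin{lemma}\label{round}
Assume that $1<\tau<\infty$. Let $P,Q$ be normalized scalings and $H=H(P,Q)$. Then
\[
D(P\|Q)\le CH^\alpha+\sum_{\omega:\,P(\omega)\le CH}P(\omega)\log\frac1{Q(\omega)}.
\]
\end{lemma}
\begin{proof}
By \eqref{pyth} it suffices to find $R\ge0$ with $\mu(R)=\mu(P)$ for which $D(R\|Q)$ satisfies this bound. If $H=0$ take $R=Q$. So let $H>0$, and write $Q=bw$.

Let $A\ge2$ be a constant to be fixed below. Until then $C$ does not depend on $A$. One of the intervals $[A^iH,A^{i+1}H)$, $0\le i\le N$, contains no value of $w$. Call it $[\eta,A\eta)$. Let $S=\{w\ge\eta\}$ and $F=\Box S$. These sets may be empty. Every slice satisfies
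\[
|P(a)-Q(a)|\le2\sqrt{HQ(a)}+H,
\]
and a slice that misses $S$ has $Q(a)\le\beta N\eta$. Hence
\begin{equation}\label{light}
P(\Omega\setminus F)+Q(\Omega\setminus F)\le C\eta.
\end{equation}
So $\br=\mu((P-Q)\1_F)$ satisfies $|r_a|\le2\sqrt{\eta Q(a)}+C\eta$. Let $t_1>\cdots>t_p$ be the values of $w$ on $S$. They lie in $[A\eta,1)$. Lemma \ref{layers}(2) gives $\br=\sum\br_i$ with $\|\br_i\|\le C\sqrt{\eta t_i}$.

Put $y_i=\sqrt{A\eta t_i}\le t_i$ and $\xi_i=y_i/t_i^\tau$. Apply Lemma \ref{signs} with
\[
q=-\log w,\qquad e^{-\theta}=t_i,\qquad e^{-\sigma}=\max(y_i,t_i^\tau).
\]
We obtain $\nu_i$ supported in $F$, with $\mu(\nu_i)=\br_i$ and $N|\nu_i|\le C\sqrt{\eta t_i}$. Now fix $A$ so that the last bound implies $N|\nu_i|\le y_i$. The function $\nu_i$ is negative only where $Q\ge y_i$. Thus $Q+N\nu_i\ge0$.

On the support of $\nu_i$ we have $Q\ge t_i^\tau\min(1,\xi_i^{-J})$, and therefore $N|\nu_i|/Q\le\max(\xi_i,\xi_i^{J+1})$. Let $\lambda=1/(2\tau-1)$. Use \eqref{psi2} with the exponent $\lambda$ if $\xi_i\le1$, and with the exponent $\lambda/(J+1)$ otherwise. Since $1+\lambda=2\alpha$ and $\tau\lambda=\alpha$, we get
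\[
\psi(Q+N\nu_i,Q)\le Cy_i\xi_i^\lambda=C(y_i^2/t_i)^\alpha=C(A\eta)^\alpha\le CH^\alpha.
\]

Define $R=Q+\sum_i\nu_i$ on $F$ and $R=P$ outside $F$. Then $\mu(R)=\mu(P)$. As $p\le N$, on $F$ the tensor $R$ is a convex combination of $Q$ and the tensors $Q+N\nu_i$. So there $R\ge0$ and $\psi(R,Q)\le CH^\alpha$. Outside $F$ we have $\psi(R,Q)\le Q+P\log(1/Q)$. The lemma follows from \eqref{light}, $\eta\le CH$ and $H\le2d$.
\end{proof}

\begin{theorem}\label{entropy}
Assume that $\tau<\infty$. Any two normalized scalings satisfy
\[
D(P\|Q)\le C\bigl(\Delta(P,Q)+\Delta(P,Q)^{\tau/(2\tau-1)}\bigr).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{one} we may assume that $\tau>1$. For $\omega\in a$,
\begin{align*}
P(\omega)\log\frac1{Q(a)}
&=P(\omega)\log\frac e{P(a)}+P(\omega)\Bigl(\log\frac{P(a)}{Q(a)}-1\Bigr)\\
&\le P(\omega)\log\frac e{P(\omega)}+\psi(P(a),Q(a)).
\end{align*}
Since $\alpha<1$, Lemma \ref{layers}(1) yields $P(\omega)\log(1/Q(\omega))\le CP(\omega)^\alpha+\Delta(P,Q)$. Insert this in Lemma \ref{round} and use $H\le\Delta$.
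\end{proof}

We will see in Section \ref{sec:lower} that the exponent is optimal for every pattern. Related inequalities are the subadditivity of the squared Hellinger distance for Bayesian networks \cite{DP17}, and the stability of maximum entropy distributions in total variation \cite{SV19}.

\section{The uniform convergence of the algorithm}\label{sec:conv}
Suppose that $Q_{k+1}$ is obtained from $Q_k$ by scaling mode $j$. For every probability tensor $R$ on $\Omega$,
\begin{equation}\label{step}
D(R\|Q_{k+1})-D(R\|Q_k)=D_j(R\|P)-D_j(R\|Q_k).
\end{equation}
Indeed, both sides equal the sum of $R(a)\log(Q_k(a)/P(a))$ over the slices of mode $j$. The choices $R=P$ and $R=Q_{k+1}$ give the classical identities \cite{Csi75}
\begin{equation}\label{decrease}
E_k-E_{k+1}=D_j(P\|Q_k)=D(Q_{k+1}\|Q_k).
\end{equation}
The Hellinger distance $\rho(P,Q)=\|\sqrt P-\sqrt Q\|$ satisfies $\rho^2\le D$ by \eqref{psi1}. It does not increase when the entries are summed over the parts of a partition.

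For the greedy and random rules, \eqref{decrease} and Theorem \ref{entropy} suffice. The cyclic rule examines different modes at different times. So we have to exclude that an entry stays far too small while each of its slices looks correct in turn.

\begin{lemma}\label{burn}
Assume that $\tau<\infty$ and use the cyclic rule. Let $0<\varphi\le1$. Suppose either that $\varphi=1$, or that $\tau=1$ and $E_0\le\varphi$. There is an integer $M$, depending only on $\Omega$ and $\beta$, such that
\[
\log\frac{P(\omega)}{Q_k(\omega)}\le C\Bigl(1+\log^+\frac{\varphi}{P(\omega)}\Bigr)
\qquad\text{for }\omega\in\Omega,\ k\ge M.
\]
\end{lemma}
\begin{proof}
Put $L(\omega)=1+\log^+(\varphi/P(\omega))$. Then $P(\omega)\ge\varphi e^{1-L(\omega)}$, with equality if $L(\omega)>1$. For all $X\subseteq\Omega$ and all $k$ we have $Q_k(X)\le2P(X)+2\varphi$. This is trivial if $\varphi=1$, and otherwise it follows from $\rho(P,Q_k)^2\le E_k\le\varphi$. Hence
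\begin{equation}\label{above}
Q_k(X)\le e^{2L(\omega)}P(X)\qquad\text{whenever }\omega\in X.
\end{equation}

Let $\ell_1>\ell_2>\cdots$ be the values of $L$. We find by induction constants $C_i,M_i$, depending only on $i,\Omega,\beta$, such that
\begin{equation}\label{claim}
\log(P/Q_k)\le C_i\ell_i\quad\text{on }\{L\le\ell_i\},\quad\text{for }k\ge M_i.
\end{equation}
There are at most $N$ values, so this proves the lemma.

Fix $i$ and put $\ell=\ell_i$, $S=\{L\le\ell\}$, $F=\Box S$. Call a slice \emph{active} if it meets $S$. An active slice has $P(a)\ge\varphi e^{1-\ell}$. By \eqref{above}, its multiplier $P(a)/Q_k(a)$ is always at least $e^{-2\ell}$. Call a time $k\ge d$ \emph{clean} if
\[
Q_l(\Omega\setminus F)\le\varphi e^{-\ell}\qquad\text{for }k-d<l\le k.
\]
We first show that
\begin{equation}\label{clean}
\log(P/Q_k)\le C\ell\quad\text{on }F,\quad\text{if }k\text{ is clean}.
\end{equation}
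Let $a$ be active. For some $l\in(k-d,k]$ we have $Q_l(a)=P(a)$, and then $Q_l(a\cap F)\ge P(a)/2$. All slices through points of $F$ are active. So $Q_k(a\cap F)\ge e^{-2d\ell}P(a)$. Together with \eqref{above} this gives
\[
e^{-2d\ell}\le\frac{Q_k(a\cap F)}{P(a\cap F)}\le e^{2\ell}.
\]
If $\tau=1$, apply the second inequality of Lemma \ref{one} to the subtensor on $F$. If $\varphi=1$, then $Q_k(a\cap F)\ge e^{-(2d+1)\ell}$, and we apply Lemma \ref{layers}(1) to this subtensor. There are finitely many subtensors, so \eqref{clean} follows.

For $i=1$ we have $F=\Omega$, and every $k\ge d$ is clean. Let $i>1$ and put
\[
\Lambda=\ell_{i-1},\qquad n=\lceil2N(C_{i-1}+1)\rceil,\qquad M_i=M_{i-1}+2nd.
\]
If $\Lambda\le(4nd+2)\ell$, then \eqref{claim} follows from the induction hypothesis. So assume that $\Lambda>(4nd+2)\ell$.

Let $k\ge M_i$, and consider the $2nd$ steps that lead from $Q_{k-2nd}$ to $Q_k$. At a point of $S$, the logarithms of the multipliers have sum at most $C_{i-1}\Lambda+2\ell$, by the induction hypothesis and \eqref{above}. Each of them is at least $-2\ell$. So their positive parts have sum at most $(C_{i-1}+1)\Lambda$.

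Define the \emph{gain} of a step as the maximum of $\log^+$ over the multipliers of its active slices. Each active slice contains a point of $S$. Hence the total gain is at most $N(C_{i-1}+1)\Lambda\le n\Lambda/2$. Therefore some block of $2d$ consecutive steps has total gain at most $\Lambda/2$. Let it end at time $k'$.

We claim that $k'$ is clean. Let $\omega\notin F$ and $k'-d<l\le k'$. The last $d$ steps before time $l$ belong to the block, and at least one of them scales an inactive slice $a$ through $\omega$. Just after the last such step, the entry at $\omega$ is at most $P(a)\le N\varphi e^{1-\Lambda}$. From then until time $l$ it grows by a factor of at most $e^{\Lambda/2}$. As $\Lambda>16N\ell$,
\[
Q_l(\Omega\setminus F)\le N^2\varphi e^{1-\Lambda/2}\le\varphi e^{-\ell}.
\]
So \eqref{clean} holds at time $k'$. Each of the remaining steps increases $\log(P/Q)$ on $F$ by at most $2\ell$. Thus $\log(P/Q_k)\le(C+4nd)\ell$ on $F\supseteq S$, and \eqref{claim} is proved.
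\end{proof}

\begin{theorem}\label{upper}
Assume that $\tau<\infty$. Use the cyclic, greedy or random rule, and in the last case replace $E_k$ by its expectation. For all normalized scalings $P,Q_0$ and all $k\ge1$:
\begin{enumerate}
\item If $\tau=1$ then $E_k\le Ce^{-ck}E_0$.
\item If $\tau>1$ and $E_0\le1$ then $E_k\le Ck^{-\tau/(\tau-1)}$.
\item For the cyclic rule and $k\ge M$, with no condition on $Q_0$, we have $E_k\le Ce^{-ck}$ if $\tau=1$, and $E_k\le Ck^{-\tau/(\tau-1)}$ if $\tau>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\gamma=1-1/\tau$, so that $1/\alpha=1+\gamma$. Suppose that $\gamma>0$ and $0\le u_{n+1}\le u_n-cu_n^{1+\gamma}$. Then $u_{n+1}^{-\gamma}\ge u_n^{-\gamma}+c\gamma$ as long as the terms are positive. Hence
\begin{equation}\label{recursion}
u_n\le(c\gamma n)^{-1/\gamma}.
\end{equation}

Consider first the greedy and random rules. In both (1) and (2), Theorem \ref{entropy} gives $\Delta(P,Q_k)\ge cE_k^{1+\gamma}$. By \eqref{decrease}, a greedy step decreases the error by at least $\Delta(P,Q_k)/d$. A random step decreases it by this amount on average. So $E_{k+1}\le E_k-cE_k^{1+\gamma}$ for the greedy rule. By Jensen's inequality the expectations satisfy the same recursion for the random rule. This proves (1) and (2) for these rules.

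Now consider the cyclic rule. For each mode, one of $Q_{k+1},\ldots,Q_{k+d}$ has the prescribed slice sums of that mode. By \eqref{decrease},
\begin{equation}\label{sweep}
H(P,Q_k)\le d\Bigl(\sum_{l=k}^{k+d-1}\rho(Q_l,Q_{l+1})\Bigr)^2\le d^2(E_k-E_{k+d}).
\end{equation}
Lemma \ref{burn} with $\varphi=1$ gives $\log(1/Q_k)\le C\log(e/P)$ for $k\ge M$ and every $Q_0$. In particular $E_M\le C$.

Let $\tau>1$. Then $P\log(1/Q_k)\le CP^\alpha$ for $k\ge M$. Lemma \ref{round} and \eqref{sweep} yield $E_k\le C(E_k-E_{k+d})^\alpha$. Apply \eqref{recursion} to $u_n=E_{M+nd}$. Since $E_k$ is nonincreasing, (2) and (3) follow in this case.

Let $\tau=1$ and $E_0>0$. Apply Lemma \ref{burn} with $\varphi=\min(1,E_0)$ at the largest entry of $P$ in a slice $a$. This gives
\[
\log^+\frac{P(a)}{Q_M(a)}\le C\Bigl(1+\log^+\frac\varphi{P(a)}\Bigr).
\]
Put $H=H(P,Q_M)$ and let $0<\varepsilon<1$. If $P(a)\ge\varepsilon\varphi$, then $\psi(P(a),Q_M(a))\le CH\log(e/\varepsilon)$ by \eqref{psi1}. If $P(a)<\varepsilon\varphi$, then the bound $Q_M(a)\le2P(a)+2H$ gives
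\[
\psi(P(a),Q_M(a))\le2H+C\varphi\varepsilon\log(e/\varepsilon).
\]
Sum over the slices, use Lemma \ref{one}, and fix $\varepsilon$ small enough. We obtain $E_M\le CH+E_0/2$. By \eqref{sweep},
\[
E_{M+d}\le C(E_0-E_{M+d})+E_0/2,
\]
so $E_{M+d}\le(1-c)E_0$. The argument does not depend on the mode with which the cycle begins, and may be repeated. This proves (1). Restarting at time $M$, where $E_M\le C$, proves (3).
\end{proof}

\section{The lower bounds}\label{sec:lower}
The next lemma limits how fast any order of scaling can leave a starting point whose slice sums are almost correct.

\begin{lemma}\label{slow}
For every sequence of modes,
\[
\sqrt{E_k}\ge\rho(P,Q_0)-\sqrt{k\,\Delta(Q_0,P)}.
\]
\end{lemma}
\begin{proof}
Sum \eqref{step} with $R=Q_0$ to get $D(Q_0\|Q_k)\le k\Delta(Q_0,P)$. Now use $\rho^2\le D$ and the triangle inequality for $\rho$.
\end{proof}

\begin{theorem}\label{lower}
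Let $k\ge1$.
\begin{enumerate}
\item Assume that $1<\tau<\infty$. There are normalized scalings $P,Q_0$ with $P/2\le Q_0\le2P$, and hence $E_0\le1$, such that $E_k\ge ck^{-\tau/(\tau-1)}$ for every sequence of modes.
\item Assume that $\tau=\infty$, and let $0<\varepsilon<1$. There are normalized scalings $P,Q_0$ with $E_0\le1$ such that $E_k\ge1-\varepsilon$ for every sequence of modes.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix $q$ and $h$ as in Lemma \ref{extremal}, with $|h|\le1/4$. Let $S=\{q\le1\}$. Add $2\tau g_S$ to $q$. This preserves $S$ and the conclusions of the lemma, and now $q\ge2\tau$ on every slice that misses $S$. By \eqref{tau}, there is a point $\omega^*$ with $q(\omega^*)=\tau$ and $h(\omega^*)\ne0$.

For small $\delta>0$ let $P$ be the normalization of $b\delta^q$. Since $\min q=0$, we have $c\delta^q\le P\le C\delta^q$. Put
\[
Q_0=Pe^h/z,\qquad z=\sum Pe^h=1+O(\delta^\tau).
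\]
Then $P/2\le Q_0\le2P$ and $|Q_0-P|\le C\delta^\tau$. The entry at $\omega^*$ shows that $\rho(P,Q_0)^2\ge c\delta^\tau$.

A slice that meets $S$ has $P(a)\ge c\delta$. Any other slice has $|Q_0(a)-P(a)|\le P(a)\le C\delta^{2\tau}$. Therefore
\begin{equation}\label{chi}
\Delta(Q_0,P)\le\sum_a\frac{(Q_0(a)-P(a))^2}{P(a)}\le C\delta^{2\tau-1}.
\end{equation}
Lemma \ref{slow} gives $\sqrt{E_k}\ge\delta^{\tau/2}\bigl(c-C\sqrt{k\delta^{\tau-1}}\bigr)$. Choose $\delta$ so that $k\delta^{\tau-1}$ is a sufficiently small constant.

(2) By Theorem \ref{finite} there is an additive $q\ge0$ whose zero set $Z$ differs from $F=\Box Z$. In particular $Z\ne\emptyset$. Scale $q$ so that its minimum on $F\setminus Z$ is $1$, and add $2g_Z$. Then $X=\{q=1\}$ is a nonempty subset of $F$. Choose $u>0$ with $u\,b(X)/b(Z)=1-\varepsilon/2$.

Let $P$ and $Q_0$ be the normalizations of $b\delta^q$ and $be^{-uq/\delta}$. As $\delta\to0$, both tend to $P^0=b\1_Z/b(Z)$, and
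\[
E_0=\Bigl(\frac u\delta+\log\delta\Bigr)\sum Pq+o(1)\to1-\frac\varepsilon2.
\]
Fix a sequence of $k$ modes. Suppose that $Q_l\to P^0$. In the next step the multipliers of the slices that meet $Z$ tend to $1$, and each other slice receives the mass $P(a)\to0$. So $Q_{l+1}\to P^0$. By induction, $Q_k/Q_0\to1$ on $F$. Hence
\[
E_k\ge\sum_{\omega\in X}\psi(P(\omega),Q_k(\omega))\to1-\frac\varepsilon2.
\]
There are only $d^k$ sequences, so one small $\delta$ serves for all of them.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{answer}. The pairs in part (1) satisfy $D(P\|Q_0)\ge c\delta^\tau$, and $\Delta(P,Q_0)\le C\delta^{2\tau-1}$ by \eqref{chi} and $Q_0\ge P/2$. Thus the exponent in Theorem \ref{entropy} cannot be increased if $\tau>1$. For $\tau=1$ and $N>1$ this follows from $\Delta\le dD$. The pairs in part (2) satisfy $\Delta(P,Q_0)\le d\varepsilon$ by \eqref{decrease}. So for $\tau=\infty$ the inequality fails with every positive exponent.

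\section{Examples}\label{sec:ex}
\begin{theorem}\label{examples}
\leavevmode
\begin{enumerate}
\item A matrix has $\tau=1$ if it is a direct sum of positive matrices, up to permutations of rows and columns. Otherwise $\tau=\infty$.
\item A positive tensor has $\tau=1$. Suppose that $\cB$ has a zero entry, and that $\spn(\Omega)$ consists of all vectors whose $d$ blocks have equal sums. Then $\tau=\infty$.
\item Let $1\le p<d$. A $2\times\cdots\times2$ tensor whose support is the set of indicator vectors of the $p$-subsets of $[d]$ has $\tau=1$.
\item Let $d\ge3$. A $d\times\cdots\times d$ tensor whose support is the set of permutations of $[d]$ has $\tau=d/2$. Its uniform rate is of exact order $k^{-d/(d-2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $\bv(\omega)$ in the obvious way for every $\omega\in[m_1]\times\cdots\times[m_d]$. Then $\bv(\omega)\in\cone(\Omega)$ only if $\omega\in\Omega$. By Theorem \ref{finite}, $\tau=\infty$ as soon as $\bv(\omega)\in\spn(\Omega)$ for some $\omega\notin\Omega$.

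(1) Suppose that row $i$ and column $j$ are joined by a path in the bipartite graph of the matrix. The alternating sum along the path shows that $\bv(i,j)\in\spn(\Omega)$. So a finite index forces every component to be complete. Conversely, for a direct sum of positive matrices, each nonnegative vector in $\spn(\Omega)$ is realized by nonnegative blocks of rank at most one. Then $\tau\le d/2=1$.

(2) The second statement follows from the opening remark. For the first, let $\omega^0$ minimize $q$, let $S=\{q\le1\}$, and let $\omega\in\Box S$. Replace the $j$-th index of $\omega^0$ by $\omega_j$ to obtain $\omega^j$. This point minimizes $q$ on its slice of mode $j$, so it is in $S$. Finally, $\bv(\omega)=\sum_j\bv(\omega^j)-(d-1)\bv(\omega^0)$.

(3) Write $q(I)=x_0+\sum_{i\in I}x_i$ and assume that $x_1\le\cdots\le x_d$. Suppose that $S=\{q\le1\}$ has at least two members, since otherwise $\Box S=S$. Let $U$ be the union of the symmetric differences $I\triangle[p]$, $I\in S$. Every $p$-subset arises from $[p]$ by disjoint exchanges, none of which decreases $q$. Hence $S$ contains $[p]$, and also the sets obtained from $[p]$ by each of the following exchanges: $p$ for $p+1$; any $i\in U\cap[p]$ for $p+1$; and $p$ for any $j\in U\setminus[p]$.

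If $h(I)=y_0+\sum_{i\in I}y_i$ vanishes on $S$, it follows that $y_i$ is constant on $U$. The members of $\Box S$ agree with $[p]$ outside $U$. So $h$ vanishes on $\Box S$.

(4) Every doubly stochastic matrix is a convex combination of permutation matrices. This is condition (3) of Theorem \ref{finite}, so $\tau\le d/2$. Read the indices modulo $d$. Put $q(\pi)=\sum_jx_{j,\pi(j)}$, where $x_{j,j}=0$, $x_{j,j\pm1}=1/2$, and $x_{j,i}=d$ otherwise. Let
\[
h(\pi)=|\{j:\pi(j)=j+1\}|-|\{j:\pi(j)=j-1\}|.
\]
A permutation with $q<d/2$ moves points only to their neighbors and has a fixed point. So it is a product of disjoint transpositions, and $h$ vanishes at it. The set $\{q\le1\}$ contains the $d$ transpositions $(j\ \,j+1)$. Hence $\Box\{q\le1\}$ contains the rotation $j\mapsto j+1$, at which $h=d$. Thus $\tau\ge d/2$.
\end{proof}

The hypothesis on $\spn(\Omega)$ in part (2) is the condition $\mathbf V_0=\{\mathbf 0\}$ of \cite[\S4]{Fri19}. So under this condition the index is $1$ or $\infty$. The scaling problem in part (3) includes the computation of the maximum entropy sampling design of fixed size with given inclusion probabilities \cite{CDL94}. By Theorem \ref{upper}, adjusting one weight at a time converges at a geometric rate that does not depend on these probabilities.

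We finally consider the gradient rule of \cite{Fri19}. It has no uniform rate, in the sense of Problem \ref{prob}, even for a positive tensor. Let
\[
G=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
\cB=G\otimes(1,1),\quad
\s_1=\s_2=(\tfrac12,\tfrac12),\quad\s_3=(1-\eta,\eta).
\]
Fix a normalized scaling $G'\ne G/6$ of $G$ with equal row sums and $D(G/6\|G')\le1/4$. Start from $Q_0=G'\otimes(1-\zeta,\zeta)$, where $\zeta=e^{-1/(2\eta)}$. Then $D_3(P\|Q_0)\to1/2$ as $\eta\to0$, and $E_0\le1$ for small $\eta$.

Up to a common factor, the $j$-th block of the gradient is the projection on $\s_j^\perp$ of the current slice sums of mode $j$. Until mode $3$ is selected, the third projection is $O(\eta)$ and the first two do not depend on $\eta$. These two never vanish together. Indeed, balancing the columns sets the ratio of the column factors to $(2+x)/(1+2x)$, where $x$ is the ratio of the row factors. The same holds with rows and columns interchanged, and this number equals $1$ only for $x=1$. So for fixed $k$ and small $\eta$, mode $3$ is not selected in the first $k$ steps, and $E_k\ge D_3(P\|Q_0)>1/3$.

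\end{document}
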